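\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathrm{KL}_n}
\newcommand{\Id}{\mathbf I}
\newcommand{\bj}{\mathbf j}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}

\title{An Exact Posterior Consistency Threshold for\\ Bayesian Tensor Envelope Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\hrule
\begin{abstract}
Brain images are tensors whose side lengths can exceed the number of subjects. Naji, Fuentes, Ma and Moradi Rekabdarkolaee proposed a Bayesian envelope regression for such responses and stated its posterior consistency given the envelope and the covariance. We study the full posterior under their prior, with both unknown and with growing images. Under eigengap and signal conditions we find the threshold for consistency, including its constant. For a fixed signal and an $r\times\cdots\times r$ response of order at least three, the threshold is $n=c^*\log r$ with $c^*$ explicit. Below it the posterior is inconsistent. Above it the whole coefficient tensor is recovered at rate $n^{-1/2}$, and as $r\to\infty$ a Bernstein--von Mises theorem holds with the same limit as when the envelope and covariance are known. Conditioning the prior on a spectral gap removes the threshold.
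\end{abstract}
\hrule

\section{Introduction}

A neuroimaging study records a very large array on each of a modest number of subjects. Regressing such arrays on covariates requires dimension reduction. The envelope of Cook et al.\ (2010) provides it by placing the coefficients in a subspace spanned by a few eigenvectors of the error covariance. Li and Zhang (2017) carried the idea to tensor responses, and Khare et al.\ (2017) built a prior for the vector case. Naji et al.\ (2026) combined the two. Their simulations use $30$ or $50$ subjects and images of up to $100^3$ voxels. Their Theorem~1, however, concerns only the core tensor, with the envelope basis and the material covariance held fixed. It gives no rate and does not say how large the image may be.

Most theory for Bayesian tensor regression concerns priors that do not link the coefficients to the covariance. Guhaniyogi et al.\ (2017) prove consistency for tensor predictors, and Guhaniyogi and Spencer (2021) treat tensor responses with sparse coefficients. For Tucker coefficients, Ghosh and Ghosal obtain a contraction rate and a Bernstein--von Mises theorem, as reported in the survey of Banerjee et al. For fixed ranks and largest side $r$ their rate is $(r\log n/n)^{1/2}$, which needs many more than $r$ subjects. For vector envelopes, Kim et al.\ (2026) analyze a Laplace step in a variational algorithm. On the covariance side, Franks et al.\ (2026) and He and Cheng (2026) give sharp bounds for the tensor normal maximum likelihood estimator. The covariance prior considered here is closely related to the shrinkage inverse Wishart prior of Berger et al.\ (2020), for a generalization of which Kim et al.\ (2025) give eigenvalue and eigenvector rates. We know of no result for the full tensor envelope posterior in growing dimension.

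This paper makes three contributions. First, we locate the exact boundary between consistency and inconsistency. For a three-way image it allows $r$ to be exponential in $n$, and on the consistent side the rate is $n^{-1/2}$, with no factor of $r$ or $\log n$. Second, we prove a Bernstein--von Mises theorem in which estimating the envelope costs nothing. Third, we modify the prior so that these conclusions hold for arbitrarily large images. The boundary compares signal with combinatorial entropy, as in Gaussian submatrix selection (Butucea et al., 2015). The new difficulty is that the block is selected in an eigenbasis drawn from the posterior. That basis has order $r^2$ parameters and depends on the same noise.

Section \ref{review} reviews the model. Section \ref{method} gives the prior and the results, and Section \ref{conc} concludes. All proofs are in the Appendix.

\section{Brief Review}\label{review}

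\subsection{Tensor Notation}
The response has order $m$ and dimensions $r_1,\ldots,r_m$. Put $r=\max_kr_k$ and $R=\prod_kr_k$. Tensors are stored as row vectors of length $R$, indexed by $\bj=(j_1,\ldots,j_m)$. For a tuple of sets $I=(I_1,\ldots,I_m)$, the statement $\bj\in I$ means $j_k\in I_k$ for every $k$. Inclusions and intersections of tuples are taken mode by mode. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. We also put $\langle V,V'\rangle_K=\tr(VKV'^T)$ and $\|V\|_K^2=\langle V,V\rangle_K$.

\subsection{Linear Model with Tensor Response}
Stacking $n$ responses gives
\begin{equation}\label{model}
Y=X\beta+E,
\end{equation}
where $X$ is a nonrandom $n\times p$ matrix and $\beta$ is $p\times R$. The rows of $E$ are independent $N(0,\Sigma)$, with $\Sigma=\Sigma_m\otimes\cdots\otimes\Sigma_1$. Put $G=X^TX$, $K_k=\Sigma_k^{-1}$ and $K=\Sigma^{-1}$. A star marks a true value.

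\subsection{Tensor Envelope}
Given dimensions $1\le u_k\le r_k$, the envelope model is
\[
\Sigma_k=\Gamma_{1k}\Omega_{1k}\Gamma_{1k}^T+\Gamma_{0k}\Omega_{0k}\Gamma_{0k}^T,\qquad
\beta=\eta\Gamma_1^T,\qquad \Gamma_1=\Gamma_{1m}\otimes\cdots\otimes\Gamma_{11}.
\]
Here $O_k=[\Gamma_{1k},\Gamma_{0k}]$ is orthogonal, $\Gamma_{1k}$ has $u_k$ columns, and $\eta$ is $p\times U$ with $U=\prod_ku_k$. The matrices $\Omega_{1k}$ and $\Omega_{0k}$ are diagonal. Their entries $\omega_{1k,j}$ and $\omega_{0k,j}$ are the \emph{material} and \emph{immaterial} eigenvalues. Put $\Omega_1=\Omega_{1m}\otimes\cdots\otimes\Omega_{11}$.

\section{Methodology}\label{method}

\subsection{Reparametrization}
An envelope in mode $k$ is a choice $J_k$ of $u_k$ of the $r_k$ eigenvectors of $K_k$. We therefore describe the model by $(K_1,\ldots,K_m)$, the tuple $J=(J_1,\ldots,J_m)$, and $\beta$. The projection $P_J=\Gamma_1\Gamma_1^T$ commutes with $K$, and $\beta=\beta P_J$. We number the true material directions so that $J_k^*=\{1,\ldots,u_k\}$, and write $P^*=\Gamma_1^*\Gamma_1^{*T}$.

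\subsection{Prior Distributions}
We use the prior $\pi$ of Naji et al.\ (2026). The material and immaterial eigenvalues of mode $k$ are ordered samples from inverse gamma laws with fixed positive parameters $(\alpha_{1k},\lambda_{1k})$ and $(\alpha_{0k},\lambda_{0k})$. The matrix $O_k$, taken up to column signs, has a matrix Bingham law. These blocks are independent. Given them, the rows of $\eta-B\Gamma_1$ are independent $N(0,\Omega_1)$, where $B$ is a $p\times R$ prior mean. The posterior is denoted by $\Pi(\cdot\mid Y)$.

\subsection{Posterior Consistency}
Let $n\to\infty$ with $m$, $p$ and the $u_k$ fixed. The $r_k$ and the true parameters may depend on $n$. The loss is the average Kullback--Leibler divergence
\[
\KL(\beta)=\frac1{2n}\|X(\beta-\beta^*)\|_{K^*}^2 .
\]
When $\Gamma_1=\Gamma_1^*$, it is the loss of Naji et al.\ (2026).

The threshold involves two functions of a tuple $I\subseteq J^*$. With $\eta^*_\bj$ denoting a column of $\eta^*$, let
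\[
H(I)=\frac12\sum_{\bj\in J^*,\ \bj\notin I}\frac{|X\eta_\bj^*|^2}{\prod_k\omega^*_{1k,j_k}},\qquad
S(I)=\sum_{k=1}^m(u_k-|I_k|)\log r_k .
\]
Thus $H(I)$ is the total divergence incurred by deleting the material directions outside $I$, and $e^{S(I)}$ bounds the number of ways to replace them. Define
\[
h_n=\min_{I\ne J^*}H(I),\qquad \tau_n=\max_{I\ne J^*}\frac{S(I)}{H(I)} .
\]
We assume the following, for some constant $C_0$.
\begin{enumerate}
\item[(A1)] The eigenvalues of $G/n$ and of each $\Sigma_k^*$ lie in $[1/C_0,C_0]$, and $\|\beta^*\|_F,\|B\|_F\le C_0$. The prior density of $O_k$ relative to the uniform law lies in $[1/C_0,C_0]$.
\item[(A2)] Each material eigenvalue of $\Sigma_k^*$ is at distance at least $g=g_n\in(0,1]$ from the other $r_k-1$ eigenvalues, where $g^2\ge r/(C_0R)$.
\item[(A3)] $h_n\big/\{\log n+r^3/(Rg^2)\}\to\infty$.
\end{enumerate}
The density condition holds for the uniform prior. It also holds if one Bingham parameter matrix has bounded norm and the other is within bounded nuclear distance of a multiple of the identity. Under (A1), $\KL(\beta)\asymp\|\beta-\beta^*\|_F^2$. The immaterial eigenvalues may be tied, and no sparsity is assumed. Condition (A3) requires every material direction to carry signal.

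\begin{theorem}\label{main}
Assume (A1)--(A3). The following limits hold in probability.
\begin{enumerate}
\item[(a)] If $\limsup\tau_n<1$, then for every $M_n\to\infty$,
\[
\Pi\Big(\KL(\beta)\le\frac{M_n}{n}\Big(1+\frac{r^2}{Rg^2}\Big)\ \Big|\ Y\Big)\to1 .
\]
\item[(b)] If $\liminf\tau_n>1$, then for every $\epsilon>0$,
\[
\Pi\big(\KL(\beta)\ge(1-\epsilon)h_n/n\mid Y\big)\to1 .
\]
\item[(c)] Whatever the value of $\tau_n$, $\Pi(\|\Sigma-\Sigma^*\|\le M_nr/\sqrt{nR}\mid Y)\to1$ for every $M_n\to\infty$.
\end{enumerate}
\end{theorem}

The rate in (c) is the minimax operator norm rate for the largest Kronecker factor. He and Cheng (2026) obtain it for the maximum likelihood estimator under weaker conditions.

For a cubic image with $m\ge3$ we have $r^3\le R$. Conditions (A2) and (A3) then place no restriction on $r$ when the gap and signal are fixed, and Theorem \ref{main} takes the following form.

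\begin{corollary}\label{cor}
Let $m\ge3$ and $r_1=\cdots=r_m=r$, where $r$ is any sequence. Assume (A1), and (A2) with $g$ constant. Suppose that $G/n$ converges, that $\eta^*$ and the $\Omega_{1k}^*$ are fixed, and that no slice of $\eta^*$ along a response mode vanishes. Put
\[
c^*=\max_{I\ne J^*}\frac{\sum_k(u_k-|I_k|)}{\lim_nH(I)/n}.
\]
If $\limsup c^*\log r/n<1$, the posterior of $\beta$ contracts at rate $n^{-1/2}$ in Frobenius norm. If $\liminf c^*\log r/n>1$, it is inconsistent.
\end{corollary}

When every $u_k$ equals one, the boundary is $\frac12\|X\beta^*\|_{K^*}^2=\log R$. That is, the total signal must exceed the logarithm of the number of voxels.

Next let $\hat\eta=G^{-1}X^TY\Gamma_1^*$, the least squares estimator of an oracle that knows the envelope. Let $MN(M,V_1,V_2)$ be the matrix normal law with row covariance $V_1$ and column covariance $V_2$.

\begin{theorem}\label{bvm}
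Assume (A1)--(A3), $\limsup\tau_n<1$ and $r^2/(Rg^2)\to0$. Then, in probability and for every $\epsilon>0$,
\[
\big\|\Pi(\beta\Gamma_1^*\in\cdot\mid Y)-MN(\hat\eta,G^{-1},\Omega_1^*)\big\|_{TV}\to0,\qquad
\Pi\big(\sqrt n\|\beta(\Id-P^*)\|_F>\epsilon\mid Y\big)\to0 .
\]
\end{theorem}

In Corollary \ref{cor} the extra condition just says $r\to\infty$. Since $\hat\eta\sim MN(\eta^*,G^{-1},\Omega_1^*)$, equal-tailed credible intervals for $\tr(a_n\beta^T)$ have asymptotically nominal coverage for nonrandom $a_n$ with $\|a_n\|_F=1$ and $\liminf\|a_n\Gamma_1^*\|_F>0$.

The failure in Theorem \ref{main}(b) occurs because the prior lets any eigenvector be material. For a fixed $g_0>0$, let $\cH$ be the event that $|\log(\omega_{1k,i}/\omega_{0k,j})|\ge g_0$ for all $k,i,j$.

\begin{theorem}\label{gap}
Assume (A1)--(A3), and suppose that the truth satisfies the inequalities defining $\cH$ with $2g_0$ in place of $g_0$. Under the prior $\pi(\cdot\mid\cH)$, Theorem \ref{main}(a) and Theorem \ref{bvm} hold with no condition on $\tau_n$.
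\end{theorem}

Finally, in fixed dimension a standard argument gives almost sure consistency of the full posterior without any gap or signal condition.

\begin{proposition}\label{fixed}
If the $r_k$ are fixed and (A1) holds, then $\Pi(\KL(\beta)\le C\log n/n\mid Y)\to1$ almost surely, for some constant $C$.
\end{proposition}

We do not use the proof of Naji et al.\ (2026). Its test rejects when a $\chi^2_{nU}$ statistic exceeds $n\epsilon/4$, so the type~I error bound claimed there fails for $\epsilon<4U$.

\section{Conclusion}\label{conc}
A larger image gives more information about the covariance eigenvectors, but also more eigenvectors to choose from. For images with three or more comparable sides, the first effect makes the cost of estimating the envelope vanish, and the second produces the threshold $\tau_n=1$. Our results do not cover the boundary case $\tau_n\to1$, tied material eigenvalues, or growing or overstated $u_k$. They also do not justify intervals for single voxels, for which $\|a_n\Gamma_1^*\|_F$ is typically small. They concern the exact posterior, not the mixing of a sampler.

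\section*{References}
\begin{small}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Banerjee, S., Castillo, I. and Ghosal, S. Bayesian inference in high-dimensional models. arXiv:2101.04491.
\item Berger, J. O., Sun, D. and Song, C. (2020). Bayesian analysis of the covariance matrix of a multivariate normal distribution with a new class of priors. \emph{Ann. Statist.} 48.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Butucea, C., Ingster, Y. I. and Suslina, I. (2015). Sharp variable selection of a sparse submatrix in a high-dimensional noisy matrix. \emph{ESAIM Probab. Stat.} 19.
\item Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. \emph{Statist. Sinica} 20.
\item Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2026). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. \emph{Ann. Statist.} 54.
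\item Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28.
\item Guhaniyogi, R., Qamar, S. and Dunson, D. B. (2017). Bayesian tensor regression. \emph{J. Mach. Learn. Res.} 18.
\item Guhaniyogi, R. and Spencer, D. (2021). Bayesian tensor response regression with an application to brain activation studies. \emph{Bayesian Anal.} 16.
\item He, H. and Cheng, G. (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.
\item Khare, K., Pal, S. and Su, Z. (2017). A Bayesian approach for envelope models. \emph{Ann. Statist.} 45.
\item Kim, S., Lee, K., Park, S. and Lee, J. (2025). Eigenstructure inference for high-dimensional covariance with generalized shrinkage inverse-Wishart prior. arXiv:2505.20668.
\item Kim, S., Lee, K. and Park, Y. (2026). Laplace variational inference for Bayesian envelope models. arXiv:2603.00927.
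\item Li, L. and Zhang, X. (2017). Parsimonious tensor response regression. \emph{J. Amer. Statist. Assoc.} 112.
\item McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. \emph{Proc. FOCS}.
\item Naji, Z., Fuentes, M., Ma, L. and Moradi Rekabdarkolaee, H. (2026). Bayesian tensor regression for neuroimaging data. arXiv:2609.27880.
\item Yu, Y., Wang, T. and Samworth, R. J. (2015). A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika} 102.
\end{list}
\end{small}

\section{Appendix}

Throughout the Appendix, put $u=\max_ku_k$ and
\[
N_k=\frac{nR}{r_k},\qquad N=\frac{nR}r,\qquad \delta=\sqrt{r/N},\qquad \rho=\sqrt r\,\delta,\qquad \zeta=\delta/g .
\]
Since $h_n\le Cn$, condition (A3) gives
\begin{equation}\label{small}
\log n+nr\zeta^2=o(h_n),\qquad \delta\le\rho\le\sqrt r\,\zeta\to0 .
\end{equation}
Fix $\varepsilon\in(0,1/4)$. The abbreviation ``whp'' means outside an event of probability at most $\varepsilon$, for large $n$. We make a fixed number of such assertions and let $\varepsilon\downarrow0$ at the end. Positive constants $c,C$ may change between lines and depend on $\varepsilon$, but not on $n$ or the $r_k$.

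Replacing the law of each $O_k$ by Haar measure changes posterior probabilities by a factor of at most $C_0^{2m}$. It does not change the posterior of $\beta$ given $(K,J)$. The proofs only show that certain sets have small posterior mass and analyze this conditional law, so we take the $O_k$ to be Haar.

We also write $K$ for the tuple $(K_1,\ldots,K_m)$. The eigenpairs of $K_k$ are $(\kappa_{kj},o_{kj})$, and those of the Kronecker product are $(\kappa_\bj,o_\bj)$. Let $p_K(E)$ be the density of $E$ under precision $K$. Under the auxiliary prior $\pi_0$, the $K_k$ are independent, with Haar eigenvectors and independent Gamma$(\alpha_{0k},\lambda_{0k})$ eigenvalues. Let $\Pi_0(dK\mid E)\propto p_K(E)\pi_0(dK)$ be its posterior given the unobserved errors.

\subsection{Gaussian Bounds}
Let $Z=G^{-1/2}X^TE$ and $W=X_\perp^TE$, where $X_\perp$ is an orthonormal basis of the complement of the range of $X$. Together they have $n$ independent $N(0,\Sigma^*)$ rows. Let $\|Z\|_\vee$ be the supremum of $|Z_i(v_m\otimes\cdots\otimes v_1)|$ over rows $Z_i$ and unit vectors $v_k$.

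Call a $p\times R$ matrix $\Delta$ \emph{thin} if its rows lie in one tensor product of subspaces of bounded dimension. Expanding a thin $\Delta$ in an orthonormal product basis gives
\begin{equation}\label{thin}
|\tr\{\Delta(A_m\otimes\cdots\otimes A_1)Z^T\}|\le C\|\Delta\|_F\|Z\|_\vee\prod_k\|A_k\| .
\end{equation}

\begin{lemma}\label{gauss}
Whp, the event $\cA=\{\|Z\|_\vee\le C\sqrt r\}$ occurs and the following holds for $V\in\{E,W\}$ and every $k$. For all unit vectors $v$ and symmetric $A_l$, $l\ne k$, the Kronecker product $\mathbf A$ with factors $A_l$ and $k$th factor $vv^T$ satisfies
\begin{equation}\label{chaos}
|\tr(V\mathbf AV^T)-\mathbb E\tr(V\mathbf AV^T)|\le C\rho N_k\prod_{l\ne k}\|A_l\| .
\end{equation}
For the particular choice $A_l=K_l^*$, the bound holds with $\delta$ in place of $\rho$.
\end{lemma}

\begin{proof}
For a standard normal vector $\xi$ and a symmetric $M$, we have $|\xi^TM\xi-\tr M|\le2\|M\|_F\sqrt x+2\|M\|x$ with probability at least $1-2e^{-x}$ (Boucheron et al., 2013, Chapter~2). If $\|A_l\|\le1$, the relevant $M$ has bounded norm and rank at most $N_k$. The deviation is therefore at most $C(\sqrt{N_kx}+x)$. It is quadratic in $v$ and linear in each $A_l$, so its supremum is at most twice its maximum over nets of a small constant mesh. These nets have $e^{Cr^2}$ points, or $e^{Cr}$ points when only $v$ varies. Take $x$ to be a large multiple of $r^2$ or $r$, respectively. The same net argument with the normal tail bound gives $\cA$.
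\end{proof}

\subsection{Contraction of the Covariance}
We proceed in three steps. Step 1 bounds the posterior eigenvalues, Step 2 proves the sharp rate for $\Pi_0$, and Step 3 transfers it to $\Pi$.

\medskip\noindent\textbf{Step 1: Bounded eigenvalues.} Let $\cB$ be the set on which every $K_k$ has its spectrum in $[1/A,A]$.

\begin{lemma}\label{local}
For a large constant $A>C_0$, whp $\Pi(\cB\mid Y)\ge1-\varepsilon$ and $\Pi_0(\cB\mid E)\ge1-\varepsilon$.
\end{lemma}

\begin{proof}
We treat $\Pi$. The proof for $\Pi_0$ is the same with the mean deleted.

(i) \emph{A crude bound.} This part is a prior mass and entropy argument in the manner of Ghosal et al.\ (2000), and it uses only (A1). Put $q=nR$, $L=r^2\log q$, $\mu=\beta K^{1/2}$ and $\theta=(K,\mu)$. The log-likelihood is
\[
\ell(\theta)=n\log\det K^{1/2}-\tfrac12\|YK^{1/2}-X\mu\|_F^2 .
\]
Each assertion about the data in this part holds with probability $1-O(q^{-2})$, by Markov's inequality. First, $\|Y\|_F^2\le q^3$. Hence $\ell(\theta)\ge\ell(\theta^*)-1$ whenever the $O_k$, the eigenvalues and $\eta$ are within $q^{-C}$ of the truth. That set has prior mass at least $e^{-CL}$, so $\int e^{\ell(\theta)-\ell(\theta^*)}d\pi\ge e^{-CL}$.

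Let $\mathcal S=\{\max_k\|K_k\|\le q^3,\ \|\beta-BP_J\|_K^2\le q^3\}$. Gamma and $\chi^2_{pU}$ tails give $\pi(\mathcal S^c)\le e^{-cq^3}$. Thus $\mathcal S^c$ contributes at most $q^2e^{-cq^3}$ to the integral, and $L=o(q^3)$.

On $\mathcal S$, the matrix $\mu$ is thin and has norm at most $q^C$. Round its core and factor matrices to a fine grid. Round each $K_k^{1/2}$ as well, and add a small multiple of the identity. For any fixed $C'$ this maps $\theta\in\mathcal S$ to one of at most $e^{CL}$ points $\theta'$, with
\[
K^{1/2}\preceq K'^{1/2}\preceq K^{1/2}+q^{-C'}\Id,\qquad\|\mu-\mu'\|_F\le q^{-C'} .
\]
The determinant can only increase, so $\ell(\theta)\le\ell(\theta')+1$ if $C'$ is large. The Gaussian affinity formula gives $\mathbb Ee^{\{\ell(\theta')-\ell(\theta^*)\}/2}=e^{-\mathcal D(\theta')}$, where
\[
\mathcal D(\theta')=\frac n2\sum_{j=1}^R\log\cosh\frac{x_j}2+\frac14\|X(\beta'-\beta^*)\|^2_{(\Sigma'+\Sigma^*)^{-1}}
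\]
and the $e^{x_j}$ are the eigenvalues of $\Sigma^*K'$. A union bound gives $\ell(\theta')-\ell(\theta^*)\le CL-2\mathcal D(\theta')$ for all $\theta'$. Therefore, for a large $C$,
\begin{equation}\label{crude}
\Pi(\theta\in\mathcal S,\ \mathcal D(\theta')\le CL\mid Y)\ge1-e^{-L}.
\end{equation}

(ii) \emph{Medians.} By \eqref{small}, $r^3=o(q)$, so $L=o(nR)$. On the set in \eqref{crude}, all but $o(R)$ of the $x_j$ therefore lie in $[-1,1]$. By the min--max principle, all but $o(R)$ eigenvalues of $K$ lie in $[c,C]$. Let $\bar\kappa_k$ be a median eigenvalue of $K_k$. At least $2^{-m}R$ eigenvalues of $K$ lie weakly on each side of $\prod_k\bar\kappa_k$. Hence $\prod_k\bar\kappa_k\asymp1$.

(iii) \emph{Largest eigenvalues.} Since $O_k$ is Haar, we may drop the ordering and take the $\kappa_{kj}$ to be independent Gamma$(\alpha_{kj},\lambda_{kj})$ a priori, with the material parameters for $j\le u_k$. Integrating out $\eta$ leaves a likelihood proportional to $(\det K)^{n/2}\exp(-\frac12\sum_\bj\kappa_\bj y_\bj)$, where
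\[
y_\bj=\min_b\{|Yo_\bj-Xb|^2+|b-Bo_\bj|^2\}\quad(\bj\in J),\qquad y_\bj=|Yo_\bj|^2\quad(\bj\notin J).
\]
In both cases $|Wo_\bj|^2\le y_\bj\le|Yo_\bj|^2+|Bo_\bj|^2$. The full conditional of $\kappa_{kj}$ is gamma with shape $N_k/2+\alpha_{kj}$ and rate
\[
\varrho_{kj}=\lambda_{kj}+\tfrac12\sum_{\bj:\,j_k=j}y_\bj\prod_{l\ne k}\kappa_{lj_l}.
\]
So, outside posterior mass $2mre^{-cN}=o(1)$,
\begin{equation}\label{gamma}
N_k/4\le\kappa_{kj}\varrho_{kj}\le N_k\quad\text{for all }k,j .
\end{equation}
Keep only the terms of $\varrho_{kj}$ with $\kappa_{lj_l}\ge\bar\kappa_l$ for all $l\ne k$. Apply \eqref{chaos} to $W$, with $A_l$ the corresponding spectral projections, whose ranks are at least $r_l/2$. This gives $\varrho_{kj}\ge cN_k\prod_{l\ne k}\bar\kappa_l$. With (ii) and \eqref{gamma}, we obtain $\|K_k\|\le C\bar\kappa_k$.

(iv) \emph{Scales.} Let $T_k=\sum_j\lambda_{kj}\kappa_{kj}$, $a_k=\sum_j\alpha_{kj}\asymp r_k$, $t_k=\log(T_k/a_k)$ and $s=\sum_kt_k$. By (ii) and (iii), $e^{t_k}\asymp\bar\kappa_k$ and $|s|\le C$. A priori the $t_k$ are independent of each other and of the scale-free variables $(K_k/T_k,J_k)_{k\le m}$. Their densities are proportional to $e^{-a_k\varphi(t)}$, where $\varphi(t)=e^t-1-t\ge0$. Chernoff's bound gives $\pi(|t_k|>M)\le2e^{-a_k(M-1)}$.

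The likelihood involves the $t_k$ only through $s$. Given $s$ and the scale-free variables, their posterior therefore equals their prior. Suppose that $a_1=\min_ka_k$. The conditional law of $(t_2,\ldots,t_m)$ is their product law weighted by $\exp\{-a_1\varphi(s-t_2-\cdots-t_m)\}\le1$. For $|s|\le C$ the normalizing constant is at least $\frac12e^{-Ca_1}$. Thus $\max_{k\ge2}|t_k|>M$ has conditional probability at most $4me^{-a_1(M-C)}$, which is below $\varepsilon/2$ for large $M$.

Outside this event all the $t_k$ are bounded, so $\|K_k\|\le C$. The upper bound on $y_\bj$, together with \eqref{chaos} for $E$ and $A_l=\Id$, then gives $\varrho_{kj}\le C(N_k+n)\le CN_k$. By \eqref{gamma}, $\kappa_{kj}\ge c$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{fixed}]
In fixed dimension, $\mathcal D(\theta')\le CL$ forces $K'-K^*\to0$ and then $\|\beta'-\beta^*\|_F^2\le C\log n/n$. Also $\|\beta-\beta'\|_F\le C/n$. Since \eqref{crude} fails with probability $O(n^{-2})$, the Borel--Cantelli lemma applies.
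\end{proof}

\noindent\textbf{Step 2: The sharp rate for $\Pi_0$.} The Lebesgue density of $K_k$ under $\pi_0$ is unbounded where eigenvalues meet, so it is not stable under translation. The next lemma supplies a random move under which the prior is stable.

Let $\mathfrak m$ be the measure on symmetric $d\times d$ matrices with Lebesgue eigenvalues and Haar eigenvectors. Fix $t>0$ and a sign, and cut the real line into half-open cells of length $t/(8d)$. Define a Markov kernel $T$ as follows. Add $\pm t\xi\xi^T$ to the matrix, with $\xi$ uniform on the unit sphere. Then keep the new eigenvectors, and replace each eigenvalue by an independent uniform point of its cell. The second operation has nuclear norm at most $t/8$.

\begin{lemma}\label{kernel}
$\mathfrak mT\le2^{11d}\,\mathfrak m$.
\end{lemma}

\begin{proof}
The \emph{type} of a matrix is the sequence $\nu=(\nu_i)$ counting its eigenvalues in each cell. A type has measure $\mathfrak m(\nu)=\{t/(8d)\}^dd!/\prod_i\nu_i!$. The kernel commutes with orthogonal conjugation and ends by uniform resampling. Hence, on each type, $\mathfrak mT$ is a constant multiple of $\mathfrak m$. On the type $\nu'$ this constant is at most $\sum_\nu\mathfrak m(\nu)/\mathfrak m(\nu')$, summed over the types $\nu$ that can lead to $\nu'$.

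For such a $\nu$, eigenvalue interlacing gives $|\nu_i-\nu_i'|\le1$ for all $i$. Therefore
\[
\mathfrak m(\nu)/\mathfrak m(\nu')\le\prod_i(\nu_i+1)\le2^d .
\]
Under the rank-one update, the ordered eigenvalues all move in one direction, by a total of $t$. Their cell indices thus move in that direction by nonnegative integers whose sum is at most $8d+d$. So at most $\binom{10d}d\le2^{10d}$ types lead to $\nu'$.
\end{proof}

Put $\sigma_k=\tr(\Sigma_k^*K_k)/r_k$, $\sigma=\prod_k\sigma_k$ and $D_k=K_k/\sigma_k-K_k^*$, so that $\tr(\Sigma_k^*D_k)=0$. Define the nonrandom set
\[
\cG_M=\{K\in\cB:\ \max_k\|D_k\|\le M\delta,\ |\sigma-1|\le M\delta\}.
\]

\begin{lemma}\label{op}
For each $x>0$ there is an $M$ such that, on the event of Lemma \ref{gauss} and for large $n$, $\Pi_0(\cB\setminus\cG_M\mid E)\le e^{-xr}$.
\end{lemma}

\begin{proof}
Fix $k$ and condition on the other factors. Define the symmetric matrix $\hat\Sigma_k$ by requiring $\tr(EKE^T)=N_k\tr(K_k\hat\Sigma_k)$ for all $K_k$. The conditional density of $K_k$ relative to $\mathfrak m$ is proportional to $e^\Phi$, where
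\[
\Phi(K_k)=\tfrac12N_k\{\log\det K_k-\tr(K_k\hat\Sigma_k)\}+(\alpha_{0k}-1)\log\det K_k-\lambda_{0k}\tr K_k ,
\]
and $e^\Phi=0$ off the positive definite cone. Let $\Xi=K_k^{-1}-\hat\Sigma_k$, and let $t=\sqrt{x'r/N_k}\to0$ for a constant $x'$.

Suppose that $K_k$ has its spectrum in $[1/A,A]$, and that $\pm\Xi$ has top eigenvalue $\|\Xi\|\ge C_1t$ with unit eigenvector $v$. Apply $T$ with the same sign to obtain $K_k'$. With probability at least $5^{-r}$ we have $|\xi-v|\le1/2$, and then $\pm\xi^T\Xi\xi\ge\|\Xi\|/2$. In that case Taylor's formula gives
\[
\Phi(K_k')-\Phi(K_k)\ge\tfrac12N_k\big(\tfrac12-\tfrac18\big)t\|\Xi\|-CN_kt^2-Ct\ge x'r,
\]
provided that $C_1$ is large. So $Te^\Phi\ge5^{-r}e^{x'r}e^\Phi$ at every such $K_k$. On the other hand, $\int Te^\Phi d\mathfrak m\le2^{11r}\int e^\Phi d\mathfrak m$ by Lemma \ref{kernel}. These $K_k$ therefore have conditional probability at most $e^{(C-x')r}$. Take $x'$ large and sum over signs and modes. Outside $\Pi_0$-mass $e^{-xr}$, every $K\in\cB$ satisfies
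\begin{equation}\label{score}
\|K_k^{-1}-\hat\Sigma_k\|\le C\delta\quad\text{for all }k .
\end{equation}

Let $e=\max_k\|D_k\|$. We have $\sigma_kv^T\hat\Sigma_kv=\sigma N_k^{-1}\tr(E\mathbf AE^T)$ with $A_l=K_l^*+D_l$. For fixed $K$ its mean is $\sigma v^T\Sigma_k^*v$. Expand the Kronecker product. Apply the last assertion of Lemma \ref{gauss} to the term with no $D_l$, and \eqref{chaos} to the other terms. Since $e\le C$ on $\cB$, this gives $\|\sigma_k\hat\Sigma_k-\sigma\Sigma_k^*\|\le C(\delta+\rho e)$. Combining with \eqref{score} and inverting,
\[
\|D_k+(1-\sigma^{-1})K_k^*\|\le C(\delta+\rho e).
\]
Taking the trace against $\Sigma_k^*/r_k$ gives the same bound for $|1-\sigma^{-1}|$, and hence for $e$. As $\rho\to0$, we conclude that $e+|\sigma-1|\le C\delta$.
\end{proof}

\noindent\textbf{Step 3: Transfer to $\Pi$.} With $\Delta=G^{1/2}(\beta-\beta^*)$, the likelihood equals $p_K(E)\exp(\langle\Delta,Z\rangle_K-\frac12\|\Delta\|_K^2)$. Split $\Delta$ along $P_J$ and $\Id-P_J$ and integrate out $\beta$. The Gaussian integral produces a factor $\det(\Id+G)^{-U/2}$, which is free of $(K,J)$. Therefore
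\begin{equation}\label{post}
\Pi(dK,J\mid Y)\propto f(K,J)\,w(K,J)\,\Pi_0(dK\mid E),\qquad w=w_1w_2 .
\end{equation}
Here $f$ is the product, over the material eigenvalues, of the ratios of the two gamma densities, so $f\asymp1$ on $\cB$. With $b_J=G^{1/2}\beta^*(\Id-P_J)$, the weights are
\begin{align*}
\log w_1&=-\langle b_J,Z\rangle_K-\tfrac12\|b_J\|_K^2,\\
\log w_2&=\tfrac12\|(\Id+G)^{-1/2}(G^{1/2}Z+B-\beta^*)P_J\|_K^2-\tfrac12\|(B-\beta^*)P_J\|_K^2 .
\end{align*}
Put $z_{i\bj}=\kappa_\bj^{1/2}Z_io_\bj$ and $\chi_J=\|ZP_J\|_K^2=\sum_{i\le p}\sum_{\bj\in J}z_{i\bj}^2$. By (A1), on $\cB$ the first norm in $\log w_2$ lies between $(1-C/n)\sqrt{\chi_J}-C/\sqrt n$ and $(1-c/n)\sqrt{\chi_J}+C/\sqrt n$. Squaring and absorbing the cross term gives
\begin{equation}\label{w2}
\tfrac12(1-C/n)\chi_J-C\le\log w_2\le\tfrac12(1-c/n)\chi_J+C .
\end{equation}
On $\cA$ we have $\chi_J\le Cr$. Since $b_J$ is thin, \eqref{thin} also gives $\log w_1\le Cr$. There are at most $r^{mu}$ tuples $J$, so
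\begin{equation}\label{wmax}
\sum_Jw(K,J)\le e^{Cr}\qquad(K\in\cB).
\end{equation}

Now let $K\in\cG_M$. Then $K-K^*$ is a sum of $m+1$ Kronecker products, each of norm at most $C\delta$. We use the Davis--Kahan theorem in the following form (Yu et al., 2015). If an eigenvalue of a symmetric matrix is separated from the others by $g$, a perturbation of norm $e$ moves the corresponding unit eigenvector by at most $2^{3/2}e/g$, up to sign. By (A2), we may thus number the eigenvectors of $K_k$ so that $o_{kj}$ is within $C\zeta$ of the $j$th column of $\Gamma_{1k}^*$, for $j\le u_k$. The remaining ones are numbered by decreasing eigenvalue. This numbering depends only on $K$, and it is used from now on.

For a tuple $J$, let $I=J\cap J^*$. Let $P_I^*$ project onto the true product eigenvectors indexed by $\bj\in I$, and put $b_I^*=G^{1/2}\beta^*(\Id-P_I^*)$. Then $\|b_I^*\|_{K^*}^2=2H(I)$. The eigenvector bound and \eqref{thin} give, on $\cA$,
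\begin{equation}\label{bj}
\|b_J-b_I^*\|_F\le C\sqrt n\,\zeta,\qquad|\langle b_J,Z\rangle_K-\langle b_I^*,Z\rangle_{K^*}|\le C\sqrt{nr}\,\zeta .
\end{equation}
There are boundedly many $I$, and $\langle b_I^*,Z\rangle_{K^*}\sim N(0,2H(I))$. By \eqref{small}, whp and uniformly over $K\in\cG_M$ and $J$,
\begin{equation}\label{w1}
\tfrac12\|b_J\|_K^2=H(I)+o(H(I)+h_n),\qquad\log w_1=-H(I)+o(H(I)+h_n).
\end{equation}

By Lemmas \ref{local} and \ref{op}, there is an $M_1$ with $\Pi_0(\cG_{M_1}\mid E)\ge1/2$. Condition (A2) gives $n\zeta^2\le Cr$. Since $b^*_{J^*}=0$, \eqref{w2} and \eqref{bj} show that $w(K,J^*)\ge e^{-Cr}$ on $\cG_{M_1}$. With \eqref{post} and \eqref{wmax}, every measurable $\mathcal C\subseteq\cB$ satisfies
\begin{equation}\label{transfer}
\Pi(\mathcal C\mid Y)\le e^{Cr}\,\Pi_0(\mathcal C\mid E)\,\Pi(\cG_{M_1},J=J^*\mid Y).
\end{equation}
Use Lemma \ref{op} to fix $M\ge M_1$ with $e^{Cr}\Pi_0(\cB\setminus\cG_M\mid E)\le\varepsilon$, and write $\cG=\cG_M$. Then whp $\Pi(\cG\mid Y)\ge1-2\varepsilon$. This proves Theorem \ref{main}(c).

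\subsection{The Threshold}
Step 4 shows that the noise is nearly standard normal in a posterior eigenbasis. Steps 5 and 6 then treat the two sides of the threshold.

\medskip\noindent\textbf{Step 4: Noise in a posterior eigenbasis.} Let $\Pi_\cG$ be $\Pi_0(\cdot\mid E)$ conditioned on $\cG$. Let $Q$ be the joint law obtained by drawing $E$ from its true distribution and then $K$ from $\Pi_\cG$. The next proof adapts the stability calculation for exponential weights of McSherry and Talwar (2007).

\begin{lemma}\label{dec}
Let $\mathcal P$ be a set of $a$ pairs $(i,\bj)$, with $a$ fixed, and let $z=(z_{i\bj})_{(i,\bj)\in\mathcal P}$. Let $\mathcal F$ be generated by $K$, $W$ and the remaining $z_{i\bj}$. There is an event $\cA_{\mathcal P}\in\mathcal F$ containing $\cA$ on which, for large $n$, the $Q$-density $\tilde\phi$ of $z$ given $\mathcal F$ satisfies
\[
|\log\{\tilde\phi(z)/\phi(z)\}|\le1+C\rho|z|+C\delta|z|^2\qquad(z\in\mathbb R^a),
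\]
where $\phi$ is the standard normal density.
\end{lemma}

\begin{proof}
Write $Z=Z^\perp+\Delta$, where $\Delta=\sum_{\mathcal P}\kappa_\bj^{-1/2}z_{i\bj}e_io_\bj^T$ is thin and $Z^\perp$ is $\mathcal F$-measurable. We have $\|Z^\perp\|_\vee\le(a+1)\|Z\|_\vee$. So $\cA_{\mathcal P}=\{\|Z^\perp\|_\vee\le C\sqrt r\}$ contains $\cA$ for a suitable $C$.

Relative to Lebesgue measure times $\pi_0$ restricted to $\cG$, the density of $Q$ is
\[
p_K(E)\,e^{-\psi(Z,W)},\qquad \psi(Z,W)=\log\int_\cG\frac{p_{K'}(E)}{p_{K^*}(E)}\,\pi_0(dK').
\]
As a function of $z$, the first factor is proportional to $\phi(z)$. Passing from $Z^\perp$ to $Z^\perp+\Delta$ changes the logarithm of the integrand by
\[
-\langle\Delta,Z^\perp\rangle_{K'-K^*}-\tfrac12\langle\Delta,\Delta\rangle_{K'-K^*}.
\]
On $\cA_{\mathcal P}$, \eqref{thin} bounds this in absolute value by $C\rho|z|+C\delta|z|^2$, uniformly over $K'\in\cG$. The change in $\psi$ obeys the same bound. Since $\rho,\delta\to0$, the normalizing constant of the tilted density tends to one.
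\end{proof}

\noindent\textbf{Step 5: The case $\limsup\tau_n<1$.} Apply Lemma \ref{dec} to the $pU$ coordinates in $\chi_J$. On $\cA$ we have $|z|\le C\sqrt r$, so $\delta|z|^2\le C\rho|z|$. By \eqref{w2} and \eqref{small},
\begin{equation}\label{moment}
\mathbb E_Q[w_2(K,J)1_\cA\mid K]\le C\int_{\mathbb R^{pU}}e^{-c|z|^2/n+C\rho|z|}dz\le Cn^{pU/2}e^{Cn\rho^2}=e^{o(h_n)} .
\end{equation}
Let $\Lambda(I)=\sum_{J:\,J\cap J^*=I}\int w(K,J)\,d\Pi_\cG$. By \eqref{post},
\[
\Pi(J\cap J^*=I\mid\cG,Y)\asymp\Lambda(I)\Big/\sum_{I'}\Lambda(I').
\]
The sum defining $\Lambda(I)$ has at most $e^{S(I)}$ terms. By \eqref{w1}, \eqref{moment} and Markov's inequality, whp
\begin{equation}\label{lambda}
\Lambda(I)\le\exp\{S(I)-H(I)+o(H(I)+h_n)\}\quad\text{for all }I\subseteq J^* .
\end{equation}
Also $\Lambda(J^*)\ge e^{-o(h_n)}$, by \eqref{w2} and \eqref{w1}. If $\limsup\tau_n<1$, then \eqref{lambda} gives $\Lambda(I)\le e^{-ch_n}$ for every $I\ne J^*$. Hence $\Pi(J=J^*\mid\cG,Y)\to1$.

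Fix $K\in\cG$ and $J=J^*$, and write $P=P_{J^*}$. By conjugacy, the conditional posterior of $G^{1/2}(\beta-\beta^*)$ is
\begin{equation}\label{cond}
MN\big(-b_{J^*}+G^{1/2}(\Id+G)^{-1}(G^{1/2}Z+B-\beta^*)P,\ \ G(\Id+G)^{-1},\ \ P\Sigma P\big).
\end{equation}
For $\bj\in J^*$, the vector $o_\bj$ differs from its true counterpart by a sum of $m$ product vectors of norm at most $C\zeta$. Thus $\|Z(P-P^*)\|_F\le C\sqrt r\,\zeta\to0$ on $\cA$. Moreover $\|ZP^*\|_F\le C$ whp. Uniformly over $\cG$, the mean in \eqref{cond} is therefore $ZP^*+O(\sqrt n\,\zeta)+o(1)$ in Frobenius norm. The row covariance is $\Id+O(1/n)$. The column covariance has rank $U$ and is within $C\zeta$ of $P^*\Sigma^*P^*$ in operator norm.

It follows that the conditional mean of $n\KL(\beta)$ is at most $C(1+n\zeta^2)$. Since $n\zeta^2=r^2/(Rg^2)$, Markov's inequality proves Theorem \ref{main}(a).

\medskip\noindent\textbf{Step 6: The case $\liminf\tau_n>1$.} Let $I$ attain $\tau_n$, and write $S=S(I)\ge h_n\to\infty$. Fix a small $\gamma>0$. We construct a tuple $J\supseteq I$ for which $\chi_J/2$ is at least almost $S$.

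Let $\mathcal T_k$ consist of one element of $I_k$ if $I_k\ne\emptyset$, and let $\mathcal T_k=\{1,\ldots,r_k\}$ otherwise. Put $\mathcal T=\prod_k\mathcal T_k$. The mode-$k$ fiber through $\bj$ is the set of $r_k$ indices that agree with $\bj$ in all other modes. Consider the family consisting of $\mathcal T$ and the mode-$k$ fibers through its points, for those $k$ with $|I_k|<u_k$. It has at most $(m+1)e^S$ members. Call a member of cardinality $\nu$ \emph{large} if $\log\nu\ge\gamma S$. Call one of its indices \emph{high} if $z_{1\bj}\ge t$, where $t=\sqrt{2(1-\gamma)\log\nu}$.

Fix a large member, and let $F$ be the event that $\cA$ occurs and this member has fewer than $u$ high indices. Fix an integer $a\ge4/\gamma^2$. For an $a$-subset $\mathcal P$ of the member, identified with the pairs $(1,\bj)$, let $F'_{\mathcal P}$ be the event that $\cA_{\mathcal P}$ occurs and fewer than $u$ indices outside $\mathcal P$ are high. This event is $\mathcal F$-measurable and contains $F$. Let $F_{\mathcal P}$ be its intersection with the event that all of $\mathcal P$ is high. Integrating the lower bound of Lemma \ref{dec} over $[t,t+1]^a$ gives
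\[
Q(F_{\mathcal P})\ge\nu^{-a(1-\gamma)-o(1)}Q(F).
\]
On $F_{\mathcal P}$ fewer than $a+u$ indices are high, so each outcome belongs to at most $\binom{a+u}a$ of these events. Summing over the $\binom\nu a$ subsets yields
\[
Q(F)\le C\nu^{-a\gamma/2}\le Ce^{-2S}.
\]
Now take a union bound over the family and apply Markov's inequality. Whp, $\Pi_\cG$ gives mass at least $1/2$ to those $K$ for which every large member has at least $u$ high indices.

For such a $K$, choose $\bj^0\in\mathcal T$, taking it high if $\mathcal T$ is large. Form $J_k$ from $I_k\cup\{j_k^0\}$ by adding $u_k-\max(|I_k|,1)$ further positions. If the mode-$k$ fiber through $\bj^0$ is large, take them from its high indices, and otherwise take them arbitrarily. The high indices used are distinct and belong to $J$. Moreover
\[
\log|\mathcal T|+\sum_k\{u_k-\max(|I_k|,1)\}\log r_k=S,
\]
and members that are not large account for at most $(1+mu)\gamma S$ of this sum. Hence $\chi_J/2\ge\{1-(2+mu)\gamma\}S$.

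Since $J\cap J^*\supseteq I$, we have $H(J\cap J^*)\le H(I)=S/\tau_n$. For small $\gamma$, \eqref{w2} and \eqref{w1} give $w(K,J)\ge e^{cS}$. Thus $\sum_{I'}\Lambda(I')\ge\frac12e^{ch_n}$, whereas $\Lambda(J^*)\le e^{o(h_n)}$ by \eqref{lambda}. It follows that $\Pi(J=J^*\mid\cG,Y)\to0$.

Finally, if $K\in\cG$ and $J\ne J^*$, then $\beta=\beta P_J$ and \eqref{w1} give
\[
n\KL(\beta)\ge\tfrac12(1-C\delta)\|G^{1/2}(\beta-\beta^*)\|_K^2\ge\tfrac12(1-C\delta)\|b_J\|_K^2\ge(1-o(1))h_n .
\]
This proves Theorem \ref{main}(b).\qed

\subsection{Normal Approximation and the Modified Prior}

\begin{proof}[Proof of Theorem \ref{bvm}]
Here $\sqrt n\,\zeta\to0$. Multiply the matrix normal variable in \eqref{cond} on the right by $\Gamma_1^*$. The result has fixed dimension $pU$, and its parameters differ by $o(1)$ from those of $MN(Z\Gamma_1^*,\Id,\Omega_1^*)$, uniformly over $\cG$. The eigenvalues of $\Omega_1^*$ are bounded below, so the total variation distance is uniformly $o(1)$. Also $Z\Gamma_1^*=G^{1/2}(\hat\eta-\eta^*)$. Multiplying by $\Id-P^*$ instead gives a variable whose second moment is uniformly $o(1)$. Both claims follow by averaging over $(K,J)$, because whp $\Pi(\cG,J=J^*\mid Y)\ge1-2\varepsilon-o(1)$.
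\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}]
The new posterior is $\Pi(\cdot\mid\cH,Y)$. By Weyl's inequality, $(K,J^*)\in\cH$ for all $K\in\cG$ and large $n$. Taking $\mathcal C=\cB$ in \eqref{transfer} thus gives $\Pi(\cH\mid Y)\ge e^{-Cr}$ whp.

The exceptional masses in \eqref{crude} and \eqref{gamma} are $o(e^{-Cr})$, since $L/r$ and $N/r$ diverge. Part (iv) of Lemma \ref{local} conditions on the scale-free variables, and these determine $\cH$. So Lemma \ref{local} holds for the new posterior with the same $A$. Dividing \eqref{transfer} by $\Pi(\cH\mid Y)$, with $\mathcal C=\cB\setminus\cG$, then gives $\Pi(\cG\mid\cH,Y)\ge1-2\varepsilon$.

For $K\in\cB$, the ordered log-eigenvalues of $K_k$ have at most $2(\log A)/g_0$ gaps of length $g_0$ or more. On $\cH$, the set $J_k$ is a union of the blocks cut out by these gaps. For each $K$ there are therefore only boundedly many admissible $J$. Since \eqref{moment} holds conditionally on $K$, the bound \eqref{lambda} holds for the sums over admissible $J$ with a constant in place of $S(I)$. The lower bound on $\Lambda(J^*)$ is unchanged. Hence $\Pi(J=J^*\mid\cG,\cH,Y)\to1$. The rest of Step 5 and the proof of Theorem \ref{bvm} apply as written.
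\end{proof}

\end{document}
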